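# Branching Bounds for Optimally Ordered Incremental Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yıldız and Vielma showed that the incremental formulation finds the closest of $n$ real numbers with a single branching. They also extended the formulation to unions of polyhedra, where the order of the alternatives is a free choice. We determine how much of their guarantee the best order can retain. Consider finding the $\ell_\infty$-closest of $n$ points in $\mathbb R^d$ to a target, with $d$ fixed, the order chosen before the target, and variable branching without cutting planes. The worst-case number of branchings under the best order is $\Theta(\log n/\log\log n)$ for $d=2$, $\Theta(n^{1-2/(d+1)})$ for odd $d\ge3$, and $n^{1-2/d+o(1)}$ for even $d\ge4$. In $\mathbb R^3$ there are point sets on which every order needs $\sqrt n/2$ branchings for some target, while a binary encoding never needs more than $\frac12\log_2 n$.

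*Keywords:* Mixed Integer Programming, Incremental Formulations, Branch-and-Bound, Lower Bounds

## 1. Introduction

The incremental formulation represents a choice among $n$ alternatives by binary variables $u_1\ge\dots\ge u_{n-1}$, where $u_j=1$ means that the chosen alternative comes after the $j$-th. Branching on $u_j$ cuts the list in two, as in the SOS1 branching of Beale and Tomlin [2]. Yıldız and Vielma [1, Proposition 2.1] measure the benefit on the problem $\min\{|x|:x\in\{a_1,\dots,a_n\}\}$. With the $a_i$ sorted, one branching suffices, whereas the unary and binary encodings can require branching on $n/2$ and $\log_2n$ variables.

They then extend a formulation of Wilson [3] to unions of polyhedra with a common recession cone, and observe that each indexing of the polyhedra gives a different formulation [1, Sections 3 and 4]. On the line there is an obvious indexing. In $\mathbb R^d$ there is none, and we ask how well the best one can do. We study the direct analogue of their problem,

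$$\min\{\|x-z\|_\infty : x\in A\},\qquad A\subset\mathbb R^d,\quad |A|=n. \tag{1}$$

The ordering may depend on $A$ but not on $z$. This reflects the convention in [1] of modeling the alternatives and the objective separately. We find the worst-case number of branchings up to a constant factor for $d=2$ and for odd $d$, and up to a factor $n^{o(1)}$ for even $d\ge4$. No ordering achieves a constant bound in the plane, and from dimension three on the bound is polynomial. Since points are polyhedra, the lower bounds also limit the general formulation of [1].

Three lines of earlier work are close to this question. The first studies how encodings affect formulation size and branching [4, 5, 6]. To our knowledge, it gives no branching bound that holds for all orderings of a point set. The second is geometric range searching. For the objective $|c\cdot x-\gamma|$ with arbitrary $c$ and $\gamma$, our question reduces to finding a spanning path that crosses every hyperplane few times, and Chazelle and Welzl [7] give the answer $\Theta(n^{1-1/d})$. Counting crossings does not settle (1), because a path can wind around a cube many times without meeting it. We do, however, use range-searching methods [8–12] for $d\ge3$, and we indicate where. The third line concerns space-filling curves. A neighborhood of a query can be covered by a bounded number of pieces of a suitable curve [13], and there are Peano curves whose initial and final pieces are all convex [14]. Our planar lower bound shows that no comparable constant bound holds when the pieces must avoid holes at many scales.

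Section 2 translates the problem into geometry and states the main theorem. Section 3 treats the plane and Section 4 higher dimensions. Section 5 draws consequences for the choice of encoding. We write $[n]=\{1,\dots,n\}$ and $D=\lceil d/2\rceil$. Cubes and boxes are axis-parallel, $|\cdot|$ denotes the Euclidean norm of a vector, and implied constants depend only on $d$.

## 2. Orderings and Branch-and-Bound

Given $A=\{a_1,\dots,a_n\}$ and distinct vectors $b^1,\dots,b^n\in\{0,1\}^m$, the encoding formulation of (1) is

$$
\begin{aligned}
\min\quad& t\\
\text{s.t.}\quad& -t\le x_l-z_l\le t\quad\forall\, l\in[d],\\
& x=\sum_{i} a_iy_i,\quad \sum_i y_i=1,\quad y\ge0,\\
& u=\sum_i b^iy_i,\quad u\in\{0,1\}^m .
\end{aligned}\tag{2}
$$

The incremental encoding has $m=n-1$ and $b^i_j=1$ exactly when $i>j$. A tree that branches on single variables $u_j$ *solves* (2) if the LP at each leaf is infeasible or has value at least the optimal value of (1). Every completed branch-and-bound run without cutting planes produces such a tree. We do not count the work of finding an optimal solution. For the incremental encoding this takes at most two more branchings.

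A cube is *empty* if it contains no point of $A$. Let $Q_z$ be the largest empty open cube centered at $z\notin A$. Every empty open cube lies in $Q_z$ for its own center $z$. Given an ordering of $A$, a *block* is a set of consecutive points. Let $\beta(Q)$ be the least number of cuts that divide the ordering into blocks whose convex hulls all miss $Q$.

**Lemma 2.1.** *For the incremental encoding and $z\notin A$, the least number of branchings in a tree that solves (2) is $\beta(Q_z)$. So is the least number of distinct variables on which such a tree branches.*

*Proof.* At any node, the feasible $y$ are those supported on some block. The LP value is the distance from $z$ to the convex hull of that block, and it is at least the optimal value exactly when the hull misses $Q_z$. Suppose a solving tree uses only the variables $\{u_j\}_{j\in K}$. Cut the ordering after each position in $K$. Each resulting block lies within one leaf, so $|K|\ge\beta(Q_z)$. Conversely, $\beta(Q_z)$ cuts can be made with one branching each. □

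The worst-case number of branchings under the best ordering is therefore

$$B_d(n)=\max_{A\subset\mathbb R^d,\ |A|=n}\ \ \min_{\text{orderings of }A}\ \ \max_{Q\text{ empty open cube}}\ \beta(Q).$$

The first claim of [1, Proposition 2.1] corresponds to $B_1(n)=1$ for $n\ge2$.

**Theorem 2.2.** *Fix $d\geq 2$.*

1. *$B_2(n)=\Theta(\log n/\log\log n)$.*
2. *If $d\ge3$ is odd, then $B_d(n)=\Theta(n^{1-1/D})$.*
3. *If $d\ge4$ is even, then $\Omega(n^{1-1/D})\le B_d(n)\le n^{1-1/D}\,2^{O((\log\log n)^2)}$.*

We make two reductions. First, each lower bound below uses finitely many targets $z$. Adding distant points to $A$ leaves their cubes $Q_z$ unchanged and cannot decrease $\beta(Q_z)$. Hence it suffices to construct examples for a sufficiently dense sequence of values of $n$.

Second, for the upper bounds we may assume that the points of $A$ have distinct irrational coordinates, and that $Q$ is an empty closed cube whose facets have irrational coordinates. Indeed, approximate an arbitrary $A$ by sets $A_k$ of this kind, and pass to a subsequence on which the chosen ordering is constant. An empty open cube $Q$ is a limit of admissible closed cubes $Q_k$ that miss $A_k$. Pass to a further subsequence on which the cuts are constant. If the hull of a block of $A$ met $Q$, the corresponding hull would meet $Q_k$ for large $k$.

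A set is *clear* of a closed cube if it lies strictly beyond one facet. Its convex hull then misses the cube. The cells in our constructions have rational vertices, so their boundaries contain no point of $A$ and share no coordinate with a facet of $Q$.

## 3. Incremental Formulations in the Plane

The lower bound uses a self-similar set of well-separated clusters. We show that a cheap ordering must, at some scale, resemble a sweep in a fixed direction. Such a sweep moves between clusters too often to be cheap.

**Proposition 3.1.** *For every sufficiently large integer $L$, there is a set of $L^{96L+48}$ points in the plane such that every ordering has an empty open square $Q$ with $\beta(Q)>L$.*

*Proof.* Put $M=L^{12}$, $N=L^5$, $W=L^2$ and $p=2M$, and let

$$A=\Big\{\sum_{i=0}^{4L+1}p^ig_i:\ g_i\in\{0,\dots,M-1\}^2\Big\}.$$

Suppose some ordering has $\beta(Q)\le L$ for every empty open square $Q$.

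A *$j$-cluster* is a subset of $A$ obtained by fixing all $g_i$ with $i\ge j$. It has $M^{2j}$ points and lies in $p^j(\gamma+[0,\frac12]^2)$ for some $\gamma\in\mathbb Z^2$. Different $j$-clusters have different $\gamma$. A *$j$-run* is a maximal block contained in one $j$-cluster. Let $\rho_j(a)$ be the $j$-run containing $a$.

*Step 1: every cluster consists of $O(L)$ runs.* The boundary of $p^j(\gamma+[-\frac14,\frac34]^2)$ is covered by 16 open squares of side $p^j/2$ centered on it, and these squares are empty. If exactly one of two consecutive points belongs to the cluster, the segment between them meets one of the squares. That square forces a cut between the two points. So there are at most $16L$ such pairs.

*Step 2: a scale without cuts.* For $a\in A$, the square $a+(0,1)^2$ is empty. Fix at most $L$ cuts that work for it. For $j\in[4L]$, let $E_j(a)$ and $F_j(a)$ be the parts of $\rho_{j+2}(a)\setminus\rho_j(a)$ before and after $a$. Call $a$ *quiet at $j$* if neither part is divided by a cut. Each cut divides at most two of these sets as $j$ varies, so $a$ is quiet at no fewer than $2L$ values of $j$. We may therefore fix a $j$ at which at least half of the points are quiet.

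For a quiet point $a$, the hulls of $E_j(a)$ and $F_j(a)$ miss an open square with $a$ on its boundary. By separation, there are unit vectors $v_a$ and $w_a$ with

$$v_a\cdot(a'-a)\le0\quad\forall a'\in E_j(a),\qquad w_a\cdot(a'-a)\ge0\quad\forall a'\in F_j(a).\tag{3}$$

*Step 3: most points are surrounded.* Let $\Theta$ consist of the $8N$ vectors $\theta\in\mathbb Z^2$ with $\|\theta\|_\infty=N$. Call $a$ *surrounded* if, for each $\theta\in\Theta$, there is an integer $k\ge1$ with $a+kp^{j+1}\theta\in\rho_{j+2}(a)$.

Fix $\theta$. A $(j+2)$-cluster splits into arithmetic progressions with difference $p^{j+1}\theta$, whose number is at most $2N/M$ times the size of the cluster. The condition fails at $a$ only if $a$ is the last member of its progression that lies in $\rho_{j+2}(a)$. By Step 1, the fraction of points that are not surrounded is $O(N\cdot L\cdot N/M)=O(1/L)$.

Call a point *good* if it is quiet and surrounded. The good points form a fraction at least $\frac12-O(1/L)$ of $A$.

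*Step 4: a common direction.* Let $\rho$ be a $(j+1)$-run containing a good point $a^0$, and put $v=w_{a^0}$. We claim that

$$|v_a-v|\le3/N\quad\text{for every good }a\in\rho.\tag{4}$$

Suppose $\delta=|v_a-v|>0$, and let $e=(v_a-v)/\delta$. Then $v_a\cdot e=\delta/2$ and $v\cdot e=-\delta/2$. Choose $\theta\in\Theta$ within distance $\frac12$ of $Ne/\|e\|_\infty$. It satisfies

$$v_a\cdot\theta\ge(N\delta-1)/2,\qquad v\cdot\theta\le(1-N\delta)/2.$$

Some point $a'=a^0+kp^{j+1}\theta$ with $k\ge1$ lies in $\rho_{j+2}(a^0)=\rho_{j+2}(a)$. It belongs to a different $(j+1)$-cluster, so $a'\notin\rho$. If $a'$ follows $\rho$, then $a'\in F_j(a^0)$, and (3) gives $v\cdot\theta\ge0$. If $a'$ precedes $\rho$, then $a'\in E_j(a)$, and (3) gives

$$kp^{j+1}\,v_a\cdot\theta\le|a-a^0|\le p^{j+1},$$

so $v_a\cdot\theta\le1$. Either case implies (4).

*Step 5: few points are good.* Each $(j+1)$-cluster is an $M\times M$ array of $j$-clusters. Divide the array into $W\times W$ subarrays, called *windows*. A window has $L^4M^{2j}$ points and diameter at most $2Wp^j$. Fix a window and a run $\rho$ as in Step 4, and let $G$ be the set of good points that lie in both. Put

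$$\eta=6W/N=6L^{-3},\qquad \kappa(a)=\big\lfloor v\cdot a/(\eta p^j)\big\rfloor .$$

Let $a,a'\in G$, with $a'$ in an earlier $j$-run than $a$. Then $a'\in E_j(a)$, so (3) and (4) give $v\cdot(a'-a)\le\eta p^j$. Hence $\kappa(a')\le\kappa(a)+1$.

For each $j$-run meeting $G$, take the set of values of $\kappa$ on its points in $G$, and discard its two largest values. By the last inequality, the remaining sets are pairwise disjoint. The function $\kappa$ takes $O(W/\eta)=O(L^5)$ values on the window, and the window contains $O(LW^2)=O(L^5)$ $j$-runs. Thus the pair $(\rho_j(a),\kappa(a))$ takes $O(L^5)$ values on $G$.

One coordinate of $v$ has absolute value at least $\frac12$. Along that axis, a $j$-cluster splits into progressions with $M$ terms and step $p^{j-1}$. At most $4\eta M+1$ terms of a progression share a value of $\kappa$. Each pair therefore accounts for $O(L^{-3})M^{2j}$ points, and $|G|=O(L^2)M^{2j}$.

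Only $O(L)$ runs $\rho$ meet the window, so the fraction of good points in it is $O(1/L)$. This holds for every window and contradicts Step 3 when $L$ is large. □

Since $\log(L^{96L+48})=\Theta(L\log L)$, we obtain $B_2(n)=\Omega(\log n/\log\log n)$.

For the matching upper bound we cut rectangles into many parallel slabs at once. The difficulty is that one square may cross many slabs at every level of the recursion. The following Whitney-type tiling chooses the cutting directions so that this does not happen.

**Lemma 3.2.** *Let $R$ be a rational rectangle with shorter side $h$. Its interior is covered by countably many rational rectangles in $R$, called tiles, with disjoint interiors. Each tile has a side on a designated side of $R$, called its base. A tile whose longer side is $\lambda$ satisfies the following.*

1. *$\lambda\le h/2$, and its shorter side is at least $\lambda/4$.*
2. *Its distance from each side of $R$ perpendicular to its base is at least $\lambda/4$.*

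*Proof.* Let $R=[0,w]\times[0,h]$ with $w\ge h$, and first suppose that $h$ divides $w$. Cut $R$ into two rows of squares of side $h/2$. Each square not at a corner of $R$ is a tile, based on the top or bottom side. Identify each corner square with $[0,1]^2$, with the corner of $R$ at the origin. For $i\ge0$, take the tile $[2^{-i-1},2^{-i}]\times[0,2^{-i}]$ with a horizontal base, and the tile $[0,2^{-i-1}]\times[2^{-i-1},2^{-i}]$ with a vertical base. Both claims hold with $\lambda/2$ in place of $\lambda/4$.

For general $w$, tile the rectangle of width $\lceil w/h\rceil h$ and compress it horizontally by a factor in $(\frac12,1]$. □

**Proposition 3.3.** $B_2(n)=O(\log n/\log\log n)$.

*Proof.* Fix an integer $k\ge2$. We build a tree of rectangular cells that are alternately *slabs* and *tiles*. The root is a slab containing $A$, and a cell with one point is a leaf. The other cells are divided as follows.

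- The children of a slab are those of its tiles from Lemma 3.2 that contain points. They are listed base by base, and in order along each base.
- A tile with $\nu$ points is cut, perpendicular to its base, into at most $k$ slabs with between $1$ and $\lceil\nu/k\rceil$ points each. They are listed in order along the base.

The tree has depth $O(1+\log n/\log k)$. Order $A$ by its leaves. The children of any cell form at most four *rows*. Here a row is a sequence of rectangles with disjoint interiors that stand on one side of a common line and are listed in order along it.

Fix an empty closed square $Q$ of side $s$. A cell is *crossed* if one of its coordinate intervals lies inside the corresponding interval of $Q$ and the other contains the corresponding interval of $Q$. A cell is *hard* if it is crossed or contains a corner of $Q$. The points of any other cell are clear of $Q$.

We first show that if a row has $c$ hard members, then its other members can be merged into at most $c+5$ clear blocks. By symmetry, suppose the row stands above a horizontal line. The members to the left of $Q$ form one block, and those to the right form another. At most two members meet the line of a vertical side of $Q$. The rest are consecutive and have their horizontal intervals inside that of $Q$. If the common line is above the bottom of $Q$, all their points lie above $Q$. Otherwise, those that are not hard do not reach the top of $Q$, and their points lie below $Q$. In either case the members that are not hard form at most $c+1$ clear blocks.

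Apply this recursively from the root, expanding only hard cells. A hard leaf is a single point and is clear. It follows that $\beta(Q)=O(1+\text{number of hard cells})$. At each depth, at most four cells contain a corner of $Q$. It remains to show that $O(k)$ cells are crossed.

Call a tile *medium* if $s<\lambda\le4s$, and *large* if $\lambda>4s$. A crossed cell has one side shorter than $s$ and one longer. Hence a crossed tile is medium, and a crossed slab has a medium or large parent. A medium tile meeting $Q$ has area at least $s^2/4$ and lies in the square of side $9s$ concentric with $Q$. Since $\lambda$ at least halves from a tile to its grandchildren, no point is interior to more than two medium tiles. So $O(1)$ medium tiles meet $Q$, and they have $O(k)$ children.

Finally, let $S$ be a crossed slab with a large parent $T$, and let $R$ be the parent of $T$. Suppose the base of $T$ is horizontal. Then $S$ and $T$ have the same vertical interval. It is longer than $s$, so it contains the vertical interval of $Q$. By Lemma 3.2, $T$ is at distance more than $s$ from the vertical sides of $R$. Hence $Q\subset R$.

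On the other hand, $Q$ meets the interior of $S$ without lying in $S$, so no slab below $R$ contains $Q$. Thus $R$ is the unique deepest slab containing $Q$. Moreover, $T$ contains a corner of $Q$, because it contains a crossed cell and is not itself crossed. There are at most four such tiles $T$, and so at most $4k$ such slabs $S$.

We conclude that $\beta(Q)=O(k+\log n/\log k)$. Take $k=\lceil\sqrt{\log n}\,\rceil+1$. □

This proves Claim 1 of Theorem 2.2.

## 4. Incremental Formulations in Higher Dimensions

The lower bound for $d\ge3$ is a grid argument of a kind familiar for box hierarchies [10]. It uses the standard device of pairing coordinates to turn slabs into orthants. We state it for *$k$-fold incremental encodings*, in which the vector of a point is the concatenation of its incremental vectors under $k$ arbitrary orderings.

**Proposition 4.1.** *Let $d\ge3$, $q\ge2$ and $n=q^D$. There is a set $A\subset\mathbb R^d$ of $n$ points with the following properties.*

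1. *For every $k$-fold incremental encoding with $k<D$, there is a target $z$ for which solving (2) requires branching on at least $n^{1/k-1/D}/D$ distinct variables.*
2. *If $q$ is a power of two, some encoding with $\log_2n$ variables solves (2) for every $z$ with at most $(\log_2n)/D$ branchings.*

*Proof.* Let $A=\phi([q]^D)$, where

$$\phi(g)=\begin{cases}(g_1,-g_1,\dots,g_D,-g_D)&\text{if $d$ is even},\\ (g_1,-g_1,\dots,g_{D-1},-g_{D-1},3qg_D)&\text{if $d$ is odd}.\end{cases}$$

For $i\in[D]$ and $c\in[q-1]$, we construct an open cube $Q_{i,c}$ such that, for real $g\in[1,q]^D$,

$$\phi(g)\in Q_{i,c}\iff c<g_i<c+1.$$

If $g_i$ occupies two coordinates, let $s=12q^2$. Use the intervals $(c,c+s)$ and $(-c-1,-c-1+s)$ in those coordinates, and $(-s/2,s/2)$ in the others. If $g_i$ occupies only the last coordinate, use $(3qc,3q(c+1))$ there and $(-3q/2,3q/2)$ elsewhere. These cubes are empty, and the segment between any two points of $A$ meets one of them.

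Suppose that the instance at the center of each $Q_{i,c}$ is solved using at most $K$ distinct variables. Two points that agree on all variables of a tree lie in the same leaf, so their segment misses the corresponding cube. The at most $D(q-1)K$ variables used by all the trees therefore distinguish all points of $A$. They cut each of the $k$ orderings into at most $D(q-1)K+1$ blocks. Thus

$$q^D\le\big(D(q-1)K+1\big)^k,$$

which gives $K\ge q^{D/k-1}/D$. This proves Claim 1.

For Claim 2, encode $\phi(g)$ by the binary expansions of $g_1-1,\dots,g_D-1$. The set $\phi^{-1}(Q_z)$ is a product of open intervals that contains no point of $[q]^D$. So one of its factors, say the $i$-th, contains no element of $[q]$. It then suffices to separate $g_i\le c$ from $g_i\ge c+1$ for a single integer $c$. Branch on the bits of $g_i-1$, starting from the most significant. At each step, at most one child still has values on both sides. Hence $\log_2q$ branchings suffice. □

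Taking $k=1$ gives the lower bounds in Claims 2 and 3 of Theorem 2.2. For odd $d$, a $k$-d tree matches the bound if it makes one extra cut along the longest side. Longest-side cutting was analyzed for approximate queries in [11].

**Proposition 4.2.** *For $d\ge3$, $B_d(n)=O(n^{(d-1)/(d+1)})$.*

*Proof.* Start with a box containing $A$. Cut each cell into four parts across a longest side. Then halve each part in each of the other $d-1$ directions in turn, always dividing the points as evenly as possible. A cell thus has $2^{d+1}$ children, and cells at depth $\Delta=\lceil\log_{2^{d+1}}n\rceil$ contain at most one point. Order $A$ by these cells.

Fix an empty closed cube $Q$ of side $s$. The *type* of a cell is the set $X$ of facets of $Q$ whose hyperplanes meet it. Call the cell *hard* if it meets $Q$ and $|X|\ge2$. The points of any other cell are clear of $Q$, so $\beta(Q)=O(1+\text{number of hard cells})$. The parent of a hard cell is hard, and the parent's type contains that of the child.

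Consider a hard cell of type $X$. Each direction represented in $X$ divides the number of children that can have type $X$ by two, or by four if it is the chosen longest direction. If $X$ contains two opposite facets, then the longest side exceeds $s$. Since the cell meets $Q$, the longest direction is then represented in $X$. In all cases, the number of children of type $X$ is at most $2^{d-1}$ if $|X|=2$, and at most $2^{d-2}$ if $|X|\ge3$. Denote this bound by $c_X$.

The number $N_X(i)$ of hard cells of type $X$ at depth $i$ satisfies

$$N_X(i+1)\le c_XN_X(i)+2^{d+1}\sum_{Y\supsetneq X}N_Y(i).$$

Downward induction on $|X|$ gives $N_X(i)=O((\frac32\cdot2^{d-2})^i)$ for $|X|\ge3$. The recurrence then gives $N_X(i)=O(2^{(d-1)i})$ for $|X|=2$. Summing over $i\le\Delta$ completes the proof. □

For odd $d$ we have $(d-1)/(d+1)=1-1/D$, so Claim 2 of Theorem 2.2 follows. For even $d$ we use a theorem of Boissonnat, Sharir, Tagansky and Yvinec [12]: *for fixed $k\ge2$, the union of $r$ congruent axis-parallel cubes in general position in $\mathbb R^k$ has $O(r^{\lfloor k/2\rfloor})$ vertices.* They also bound unions of cubes of arbitrary sizes. The next lemma is a covering version of that bound.

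**Lemma 4.3.** *Let $d\ge3$, and let $r\ge2$ closed cubes be disjoint from a finite set $S\subset\mathbb R^d$. Then $S$ can be partitioned into $O(r^D\log^dr)$ subsets, each clear of all $r$ cubes.*

*Proof.* List the cubes by nonincreasing size. The list has the following property.

$(*)$ In no coordinate does the interval of a later box extend strictly beyond that of an earlier box at both ends.

This property is preserved by nondecreasing maps of the axes.

The cubes divide each axis into at most $2r+1$ pieces. Numbering the pieces turns the cubes into integer boxes in $\{0,\dots,K-1\}^d$, where $K=O(r)$ is a power of two. Each point of $S$ lies in a maximal *free* dyadic box, that is, a maximal product of dyadic intervals that misses these $r$ boxes. The points in one free box are clear of all the cubes. There are $O(\log^dr)$ shapes of dyadic boxes, so it suffices to count $O(r^D)$ maximal free boxes of each shape.

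Fix a shape, and coarsen each axis so that dyadic boxes of this shape become lattice points. Put the $2d$ half-spaces that bound the coarsened grid at the front of the list. Property $(*)$ still holds. Call a lattice point $c$ a *corner* if it lies in no listed box and, for every $l$, one of $c\pm e_l$ lies in a listed box $R_l$. Here $e_l$ is the $l$-th unit vector. Every maximal free box of the given shape becomes a corner.

For a corner $c$, the boxes $R_1,\dots,R_d$ are distinct, since otherwise one of them would contain $c$. Let $R_l$ be the last of them in the list. The value $c_l$ is adjacent to the $l$-th interval of $R_l$, so there are $O(r)$ choices of $(R_l,l,c_l)$. Fix one.

Take the earlier boxes whose $l$-th interval contains $c_l$, and delete coordinate $l$. By $(*)$, each of their remaining intervals can be extended to a ray or a line without changing its intersection with the corresponding interval of $R_l$. This gives $O(r)$ orthants in $\mathbb Z^{d-1}$. The projection $c'$ of $c$ lies in the projection of $R_l$, so it remains uncovered. Hence $c'$ is a corner for these orthants.

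To count such corners, replace each lattice point by the closed unit cube centered at it. In a bounded region containing all corners and their neighbors, the orthants agree with congruent large cubes. Move every facet outward by $\frac14$, and translate each cube by a generic vector with entries smaller than $\frac18$ in absolute value. Each corner $c'$ remains uncovered.

Choose signs $\sigma_i$ such that $c'+\sigma_ie_i$ is covered. Maximize $\sigma\cdot x$ over the points of the unit cube at $c'$ that are interior to no large cube. For each $i$, the facet of the unit cube in direction $\sigma_ie_i$ is interior to a large cube. The maximizer must therefore lie on a facet of a large cube in every direction, so it is a vertex of their union. Each vertex arises from at most $2^{d-1}$ corners.

By the cited theorem there are $O(r^{\lfloor(d-1)/2\rfloor})$ corners for each choice of $(R_l,l,c_l)$. The lemma follows because $1+\lfloor(d-1)/2\rfloor=D$. □

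We combine the lemma with the reweighting method of Chazelle and Welzl [7], as adapted to empty ranges by Matoušek [8] and by Sharir and Shaul [9].

**Proposition 4.4.** *For $d\ge3$, $B_d(n)\le n^{1-1/D}2^{O((\log\log n)^2)}$.*

*Proof.* Say that a closed cube *hits* a set if the set is not clear of it. Choose a family $\mathcal Q$ of at most $(n+1)^{2d}$ empty closed cubes that represents every possible position of the points of $A$ relative to the facets.

We claim that, for any positive weights on $\mathcal Q$, any $S\subseteq A$ and any positive integer $\tau\le|S|$, some $\tau$-element subset of $S$ is hit by at most a fraction

$$\varepsilon=C(\log n)^3(\tau/|S|)^{1/D}$$

of the weight. Here $C$ is a sufficiently large constant, and we may assume $\varepsilon<1$.

Sample $r=\lceil(2d+1)\varepsilon^{-1}\ln n\rceil$ cubes independently according to the weights. Whether a set is hit depends only on its bounding box, and subsets of $A$ have at most $n^{2d}$ bounding boxes. By a union bound, there is a sample that hits every subset hit by more than a fraction $\varepsilon$ of the weight. Apply Lemma 4.3 to this sample. It partitions $S$ into $O(\varepsilon^{-D}(\log n)^{D+d})$ sets that the sample does not hit. Since $d\le2D$, this number is at most $|S|/\tau$ for large $C$. One of the sets has at least $\tau$ points, which proves the claim.

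Now put $\tau=\lceil\sqrt n\,\rceil$ and $g=\lfloor n/\tau\rfloor$, and start with unit weights. Use the claim to remove $g$ groups of $\tau$ points in succession. After each removal, double the weights of the cubes that hit the group. When $i$ groups remain to be removed, the next step multiplies the total weight by at most $1+C(\log n)^3i^{-1/D}$. A cube that hits $h$ groups ends with weight $2^h$, so

$$h\le\log_2|\mathcal Q|+O\Big((\log n)^3\sum_{i=1}^g i^{-1/D}\Big)=O\big(g^{1-1/D}(\log n)^3\big).$$

The leftover points form one more group. Order each group recursively and concatenate the orderings.

Let $f(n)$ be the worst-case number of clear blocks for sets of at most $n$ points, and let $\alpha=1-1/D\ge\frac12$. A group that is not hit forms a single clear block. Hence

$$f(n)\le\sqrt n+1+O\big(n^{\alpha/2}(\log n)^3\big)\,f(\lceil\sqrt n\,\rceil).$$

The ratio $f(n)/n^\alpha$ grows by a factor $O((\log n)^3)$ at each of $O(\log\log n)$ levels. This gives the stated bound. □

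The proof of Theorem 2.2 is now complete.

## 5. Selecting Orderings and Encodings

The lower bounds do not depend on hiding the instance from the modeler. Each uses a set $Z$ of $O(n)$ targets that is fixed before the ordering. Let $r_z$ be the optimal value of (1) for $z\in Z$, and consider the single problem

$$\min\big\{\|x-z\|_\infty-r:\ x\in A,\ (z,r)\in\{(z',r_{z'}):z'\in Z\}\big\}.$$

Its optimal value is zero. Model the first choice incrementally and the second by any encoding formulation. Given a tree that solves this problem, fix $z\in Z$ and keep only the branches consistent with its encoding. The result solves (2) for $z$. The lower bounds of Theorem 2.2 therefore hold for this one problem under every ordering, even an ordering chosen with full knowledge of the data.

The encoding framework of [1] does offer a remedy. Use the $d$-fold incremental encoding whose $l$-th ordering sorts $A$ by the $l$-th coordinate. One branching then splits off the remaining points on or beyond any given facet of $Q_z$. After all facets are treated, no point remains. Thus $2d$ branchings always suffice, at the price of $d(n-1)$ binary variables. Proposition 4.1 shows that, for $d\ge3$, fewer than $\lceil d/2\rceil$ orderings require polynomially many branchings in the worst case. It also shows that the ranking in [1, Proposition 2.1] can be reversed. For $n$ a power of four, there are $n$ points in $\mathbb R^3$ on which every incremental formulation needs $\sqrt n/2$ branchings for some target, while a binary encoding never needs more than $\frac12\log_2n$.

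Our upper bounds concern point sets and the $\ell_\infty$ objective. We do not know whether the subpolynomial factor for even $d\ge4$ is necessary. We also do not know, for $d\ge3$, whether fewer than $d$ orderings can guarantee a bounded number of branchings. In the plane, Proposition 3.1 shows that two are needed.
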